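# Server Allocation and Multiple Access with Delayed State Observation and Linear Holding Costs: The Optimal Policy for a One-Step Delay

Claude

*Autonomous unpublished manuscript*

*Abstract*—A slotted channel is shared by $N$ queues with unbounded buffers, independent i.i.d. arrivals and linear holding costs. Backlogs become known one slot late. Ehsan and Liu showed that a myopic index policy is optimal in states where the indices are far apart, and left the optimal policy open. We determine it in every state, both for a finite horizon and for a discounted infinite horizon. It is an index policy with a different index, and it needs no separation. The same argument covers the decentralized problem in which queues may contend for a slot and collide. There, a protocol that switches between reservation and contention is optimal among all policies with one-step delayed sharing, and its contention rule solves a one-slot problem. Both results hold for every regular discount sequence. We show that all index policies can fail if the discounting is not regular, if the delay is two slots or more, or if one cost is quadratic. Finally, for centralized allocation with arbitrary delays, finite arrival variances and load below one, we give a priority policy whose average linear cost is at most 38 times the optimum.

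*Index Terms*—Server allocation, delayed state observation, index policy, multiple access, delayed sharing, finite horizon, restless bandit.

## I. INTRODUCTION

A scheduler on a satellite or other long-delay link works from backlog reports that are already old. It can give a slot to a packet it knows about, or to an apparently empty queue where a more urgent packet may have just arrived. The second choice saves a round trip when it succeeds and wastes the slot when it fails. On a collision channel there is a third choice, which is to open the slot to several queues. This paper determines when each choice is right.

Ehsan and Liu [1], [2] formulated the centralized problem with a one-step delay. They studied *index policies*, which give each queue a number depending on its own state and serve the largest. Their index is the expected one-step saving. They proved that it gives an optimal decision when the largest index exceeds the others by a sufficient factor, first for linear costs and Bernoulli arrivals [2], and then for a class of convex costs and general arrivals [1]. Over an infinite horizon this factor grows without bound as the discount factor approaches one. The optimal policy in the remaining states is posed as an open problem in [1]. Frames of several slots are considered in [3].

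Without delay, linear costs are minimized by the $c\mu$ rule [4]. With delay, the problem has been treated as a restless bandit [5], [6], a class in which index policies are usually only heuristics. Exact index theorems are known for Klimov's model and for branching bandits [7]–[9]. These suggested our approach, since a speculative slot resembles a job that never leaves the system. They concern geometric discounting or average cost, however. For ordinary bandits the index theorem fails over a finite horizon [10].

Collision channels with delayed sharing of information were studied by Schoute [11], Varaiya and Walrand [12], and Grizzle, Marcus and Hsu [13]. Such problems reduce to dynamic programs whose actions are maps from private observations to decisions [14], and we use this viewpoint. Under other information patterns, Mahajan [15] solved the case of two symmetric users with unit buffers, and Ouyang and Teneketzis [16] gave a throughput-optimal protocol. We know of no earlier optimal protocol for arbitrarily many queues with unbounded buffers and unequal costs.

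For longer delays, Liu and Modiano [17] bound the extra mean backlog by the delay times the arrival rate. This bound grows with the delay, whereas the optimal cost stays bounded. Constant-factor guarantees are known for the related single-item lost-sales inventory problem [18], [19], which has no shared server.

Our results concern frames of one slot and are as follows.

1. For linear costs and a one-step delay, we find the optimal policy with or without contention, over a finite or discounted infinite horizon (Theorem 1). This settles the linear-cost case of the problem in [1]. For geometric discounting the index solves a scalar equation (Theorem 2).
2. In the centralized version of that model, an optimal index policy exists for all instances exactly when the discount sequence is regular. Index policies can also fail with a longer delay or a quadratic cost (Theorem 3).
3. For centralized allocation with arbitrary delays, finite variances and load below one, a simple priority policy is within a universal factor of the optimal average linear cost (Theorem 4).

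The main proof splits the holding cost into levels, as in conservation-law proofs of the $c\mu$ rule [9]. The new point is that the threshold for a speculative slot can only rise with time. A level that has been abandoned therefore stays abandoned, and the value function separates across levels.

Section II gives the model and Section III the optimal policy. Section IV computes the indices, Section V gives the counterexamples, and Section VI treats longer delays. The lemmas are proved in the appendices.

## II. PROBLEM FORMULATION AND ASSUMPTIONS

### A. Problem Formulation

At the start of slot $t\ge1$, queue $i$ holds $b_{i,t}=d_{i,t}+a_{i,t}$ packets. Here $d_{i,t}$ counts those left from the previous slot and $a_{i,t}$ counts new arrivals. (Our $\mathbf a_t$ is the $\mathbf a_{t-1}$ of [1].) The dynamics are
$$\mathbf d_{t+1}=\mathbf d_t+\mathbf a_t-\mathbf y_t ,$$
where $\mathbf y_t$ is the unit vector of the queue that sends a packet successfully, or zero if there is none.

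With a one-step delay, all backlogs and actions through slot $t-1$ are public in slot $t$. They determine the *known backlog* $\mathbf d_t$, but not $\mathbf a_t$. We consider two models.

*Allocation model* [1]. A server gives the slot to one queue on the basis of public information. That queue sends a packet if it has one.

*Contention model.* Each queue sees the public information and its own new arrivals. If it is nonempty, it decides whether to transmit. A lone transmission succeeds, and colliding packets remain in their queues.

Given weights $\alpha_t\ge0$, the objective is to minimize
$$J=E\sum_{t\ge1}\alpha_t\,\mathbf c\cdot\mathbf d_{t+1}.$$
Up to an additive constant, the linear-cost objective of [1] with horizon $T$ is the case $\alpha_t=\beta^t\mathbf 1\{t<T\}$. Put $\gamma_t=\sum_{s\ge t}\alpha_s$. Summing the dynamics gives
$$J=\gamma_1\mathbf c\cdot\mathbf d_1+\sum_t\gamma_t\,\mathbf c\cdot E\mathbf a_t-E\sum_t\gamma_t\,\mathbf c\cdot\mathbf y_t. \tag{1}$$
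We therefore maximize the last sum, which we call the *reward*.

### B. Assumptions

1. Buffers are unbounded and every $c_i$ is positive.
2. The $a_{i,t}$ are independent over queues and slots. For each $i$ they have a known law $p_i(\cdot)$ with finite mean $\lambda_i$. No stability condition is needed before Section VI.
3. Policies may use the whole available history, and randomization independent of the arrivals.
4. $\sum_t t\alpha_t<\infty$, so every term of (1) is finite.

*Definition 1:* The weights are *regular* if $\gamma_{t+1}^2\ge\gamma_t\gamma_{t+2}$ for all $t$.

This notion is due to Berry and Fristedt [10]. It says that $\alpha_t/\gamma_t$ is nondecreasing while $\gamma_t>0$. The weights $\beta^t\mathbf 1\{t<T\}$ are regular, both for finite $T$ with $\beta\le1$ and for $T=\infty$ with $\beta<1$.

### C. Notations

For a vector $\mathbf v$ and a *level* $u>0$, write $v(u)=\sum_{j:c_j>u}v_j$. Thus $\mathbf c\cdot\mathbf v=\int_0^\infty v(u)\,du$. The symbol $\mathbf a$ denotes a generic arrival vector.

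Let $c^*=c^*(\mathbf d)=\max\{c_j:d_j>0\}$, with $c^*(\mathbf 0)=0$. Then $d(u)\ge1$ exactly when $u<c^*$.

A *rule* is a tuple $R=(R_1,\dots,R_N)$ of subsets of $\{0,1,2,\dots\}$. Under it, queue $j$ transmits if and only if $a_j\in R_j$. Let $C=C(R,\mathbf a)$ equal $c_j$ if $j$ is the only transmitter, and $0$ if there is no lone transmitter. Given the past and all randomization, every policy uses some rule in slot $t$, and $\mathbf a_t$ is independent of that rule.

In the contention model, a rule is available at $\mathbf d$ if $0\notin R_j$ whenever $d_j=0$. In the allocation model, the available rules have $R_j=\{k\ge0:d_j+k\ge1\}$ for one queue $j$, with all other sets empty.

A rule is *fresh* if no $R_j$ contains $0$, so that only queues with new arrivals transmit. Let $\mathcal R$ be the set of rules available at $\mathbf d=\mathbf 0$. In the contention model it consists of all fresh rules. In the allocation model it consists of $R^1,\dots,R^N$, where under $R^i$ only queue $i$ may transmit, and it does so when $a_i\ge1$.

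## III. THE OPTIMAL POLICY

### A. Calculating the Threshold

For an integer $k\ge0$, let
$$\tau_u(k)=\min\Big\{n\ge0:\ k+\sum_{s=1}^n(a_s(u)-1)=0\Big\},$$
with $\min\emptyset=\infty$. This is the time needed to clear level $u$ from $k$ known packets if that level receives every slot.

*Definition 2:* For a sequence of thresholds $\nu=(\nu_t)$, put
$$w_t(u)=\gamma_t\mathbf 1\{u>\nu_t\},\qquad \varphi_t(u,k)=E\,w_{t+\tau_u(k)}(u),$$
where $w_\infty=0$. The *gain* of rule $R$ in state $\mathbf d$ is
$$G_t(\mathbf d,R)=E\int_0^{C}\big[\gamma_t-\varphi_{t+1}(u,d(u)+a(u)-1)\big]\,du. \tag{2}$$

A packet sent now earns $\gamma_t$ at each level below its cost. The subtracted term represents what would have been recovered later had the packet stayed. Conditioning on the first step gives
$$\varphi_t(u,0)=w_t(u),\qquad \varphi_t(u,k)=E\,\varphi_{t+1}(u,k+a(u)-1)\quad(k\ge1). \tag{3}$$

*Lemma 1:* For regular weights there is a nondecreasing sequence $\nu$ in $[0,\max_jc_j]$ such that
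$$\gamma_t\nu_t=\max_{R\in\mathcal R}G_t(\mathbf 0,R)\qquad\text{for all }t. \tag{4}$$
For infinite-horizon geometric weights it can be taken constant. Moreover,
$$0\le\varphi_{t+1}(u,k+1)\le\varphi_{t+1}(u,k)\le w_t(u)\le\gamma_t. \tag{5}$$

Appendix A contains the proof. Fix this sequence, and let $R_t^*$ attain the maximum in (4).

*Remark 1:* The right side of (4) involves only $\nu_{t+1},\nu_{t+2},\dots$. For a finite horizon, (4) is thus a backward recursion for one number per slot. No dynamic program over backlog vectors is needed.

### B. Optimality

Define
$$H_t(\mathbf d)=\gamma_t\nu_t+\int_0^{c^*}\big[w_t(u)-\varphi_t(u,d(u))\big]\,du.$$

*Lemma 2:* In either model, $G_t(\mathbf d,R)\le H_t(\mathbf d)$ for every rule available at $\mathbf d$. Equality holds in each of the following cases.

i) $\mathbf d\ne\mathbf 0$, $c^*\ge\nu_t$, and the slot is reserved for one queue $j$ with $d_j>0$ and $c_j=c^*$.

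ii) $c^*\le\nu_t$ and $R=R_t^*$.

This is proved in Appendix B, and it yields the main result.

**Theorem 1:** *Assume linear costs, a one-step delay and regular weights. In both the allocation model and the contention model, the following policy is optimal from every state and every slot.*

*i) If some known packet has cost at least $\nu_t$, reserve slot $t$ for a known packet of highest cost.*

*ii) Otherwise use the fresh rule $R_t^*$, which does not depend on the backlog.*

*The optimal reward is $\Phi_1(\mathbf d_1)+\sum_t[\gamma_t\nu_t+E\,\Phi_{t+1}(\mathbf a)]$, where*
$$\Phi_t(\mathbf d)=\int_0^\infty\sum_{k=0}^{d(u)-1}\varphi_t(u,k)\,du.$$

*Proof:* We first check that step ii) is feasible in the allocation model. Slots with $\gamma_t=0$ are irrelevant. In any other slot, $R_t^*=R^i$ implies $\nu_t\le c_i$ by (2) and (4). Hence $d_i=0$ in case ii), and $R^i$ is available.

Removing a packet of cost $C$ lowers the count at each level $u<C$ by one. Therefore, for any available rule,
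$$E[\gamma_tC+\Phi_{t+1}(\mathbf d+\mathbf a-\mathbf y)]=E\,\Phi_{t+1}(\mathbf d+\mathbf a)+G_t(\mathbf d,R).$$
By (3),
$$E\,\Phi_{t+1}(\mathbf d+\mathbf a)-E\,\Phi_{t+1}(\mathbf a)=\int_0^\infty\sum_{k=1}^{d(u)}\varphi_t(u,k)\,du=\Phi_t(\mathbf d)-H_t(\mathbf d)+\gamma_t\nu_t.$$
Combine these identities and sum over $t$ along an arbitrary policy, which uses rule $R^{(t)}$ in slot $t$. The boundary term vanishes, because $0\le E\,\Phi_t(\mathbf d_t)\le\gamma_tE[\mathbf c\cdot\mathbf d_t]=O(t\gamma_t)\to0$. The reward of the policy is therefore
$$\Phi_1(\mathbf d_1)+\sum_t\big[\gamma_t\nu_t+E\,\Phi_{t+1}(\mathbf a)\big]-E\sum_t\big[H_t(\mathbf d_t)-G_t(\mathbf d_t,R^{(t)})\big].$$
By Lemma 2, the last sum is nonnegative, and it is zero for the stated policy. The same argument applies from any later slot. ∎

**Corollary 1:** *In the allocation model, under the assumptions of Theorem 1, define for $\gamma_t>0$*
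$$I_{i,t}(d_i)=\begin{cases}c_i,&d_i>0,\\ G_t(\mathbf 0,R^i)/\gamma_t,&d_i=0.\end{cases}$$
*It is always optimal to serve a queue of largest index, with ties broken arbitrarily.*

*Proof:* An empty queue has index at most $\nu_t$. A maximizer in (4) has index at least $\nu_t$, whether or not it is empty. A queue of largest index therefore satisfies i) or ii) of Lemma 2. ∎

## IV. EXPLICIT INDICES IN SPECIFIC SCENARIOS

In this section $\alpha_t=\beta^t$ with $0<\beta<1$, and $p_i(0)>0$ for all $i$. Let $f_i(z)=Ez^{a_i}$, and let $z(u)$ be the unique root in $(0,1)$ of
$$z=\beta\prod_{j:c_j>u}f_j(z).$$
Then $\beta z(u)^{a(u)-1}$ has mean one. Let $P_u$ be the law of $\mathbf a$ reweighted by this density.

**Theorem 2:** *Under these assumptions, for each $R\in\mathcal R$ the equation*
$$\nu+\int_\nu^\infty P_u(C>u)\,du=E\,C \tag{6}$$
*has a unique root $\nu_R\ge0$. The threshold in Theorem 1 is $\max_R\nu_R$, and $R_t^*$ may be any maximizer. For $R=R^i$, the root $\nu^{(i)}$ is determined by*
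$$\int_{\nu^{(i)}}^{c_i}\frac{du}{f_i(z(u))}=c_i. \tag{7}$$
*Thus in the allocation model, an optimal index is $c_i$ when $d_i>0$ and $\nu^{(i)}$ when $d_i=0$.*

*Proof:* The time $\tau_u(k)$ is a sum of $k$ independent copies of $\tau_u(1)$. Conditioning on the first step then gives $E\beta^{\tau_u(k)}=z(u)^k$. For the constant threshold $\nu$ of Lemma 1, it follows that
$$G_t(\mathbf 0,R)/\gamma_t=E\,C-\int_\nu^\infty P_u(C>u)\,du.$$
The left side of (6) is continuous and unbounded in $\nu$. It is strictly increasing because $P_u(C=0)>0$. At $\nu=0$ it is at most $E\,C$, since the density is at most one on $\{C>u\}$. So the root exists and is unique.

Equation (4) now says that $\nu\ge\nu_R$ for every $R$, with equality exactly for the maximizers. Finally, under $R^i$ we have $E\,C=c_i(1-p_i(0))$, and $P_u(C>u)=1-p_i(0)/f_i(z(u))$ for $u<c_i$. Substitution gives (7). ∎

The integrand in (7) is a step function, so the equation is piecewise linear. The index depends on the arrival laws and costs of the other queues, but not on their backlogs.

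### A. Allocation

*Example 1:* Take two Bernoulli queues with $c_1>c_2$, $d_1=0$ and $d_2>0$. Let queue 1 have arrival probability $p$. By (7), queue 1 has a largest index exactly when
$$c_1\,\frac{p(1-\beta)}{1-\beta p}\ \ge\ c_2 .$$
This is the infinite-horizon form of sufficient condition (25) in [1]. Whenever it fails, serving queue 2 is optimal, even if the myopic index $c_1p$ is much larger than $c_2$.

*Example 2:* Suppose $\sum_j\lambda_j<1$ and let $\beta\uparrow1$. Then $1-z(u)\sim(1-\beta)/(1-\lambda(u))$, and (7) gives
$$\frac{\nu^{(i)}}{1-\beta}\ \longrightarrow\ \lambda_i\int_0^{c_i}\frac{du}{1-\lambda(u)}.$$
So for $\beta$ near one, the optimal policy never speculates while a known packet waits. In contrast, the myopic policy never serves queue 2 at all if $c_1(1-p_1(0))>c_2$.

### B. Contention

*Example 3:* Take $N$ Bernoulli($p$) queues with unit costs. Known packets always receive a reservation, and a fresh rule amounts to a choice of $k$ contenders. Let $z\in(0,1)$ solve $z=\beta(1-p+pz)^N$, and put $\tilde p=pz/(1-p+pz)$. By (6), the optimal $k$ minimizes
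$$1-\nu_R=\frac{1-kp(1-p)^{k-1}}{1-k\tilde p(1-\tilde p)^{k-1}}.$$

## V. LIMITS OF INDEX POLICIES AND EXAMPLES

From now on we consider only the allocation model. Queue $i$ has *delay* $D_i\ge1$ if in slot $t$ the server knows $a_{i,s}$ only for $s\le t-D_i$.

We allow a queue's index to depend on time, on all model parameters, and on that queue's reported history and past allocations. Ties are broken by a fixed order.

**Theorem 3:** *In each case below, there is an instance in which no index policy is optimal from every state and slot.*

*a) Linear costs, a one-step delay, and any given weights that are not regular.*

*b) Linear costs, any given delay $D\ge2$, and an undiscounted finite horizon.*

*c) A one-step delay and an undiscounted finite horizon, with one quadratic cost and all other costs linear.*

Together with Corollary 1, part a) shows that regularity is necessary and sufficient.

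Each instance consists of queue 1 and $n_0$ *static* queues. A static queue has no arrivals and holds at most one packet. All static queues have the same linear cost, and $n$ denotes their total backlog. The first two instances use the following lemma, proved in Appendix C.

*Lemma 3:* Let the static cost be one. Let queue 1 have delay $D$, Bernoulli($p$) arrivals and cost $g/p$. Suppose it is known to have been left empty and has since been denied $j$ consecutive slots, where $0\le j<D$. For each choice of first action, the optimal cost converges as $p\to0$ to that of a deterministic problem. In that problem, queue 1 is charged $\alpha_sg\min(D,k_s)$ after slot $s$, where $k_s$ is the length of its current run of denied slots.

*Proof of Theorem 3:* It suffices to find a slot and a state of queue 1 in which serving queue 1 is strictly best for $n=1$ and is not optimal for $n=n_0$. The first property forces queue 1 to outrank each occupied static queue. An index policy then also serves queue 1 when all of them are occupied, which is not optimal.

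a) Choose $t$ with $\alpha_t/\gamma_t>\alpha_{t+1}/\gamma_{t+1}$, and start in slot $t$ with $j=0$. In the deterministic problem, giving slot $s$ to a static packet saves $\eta_s=\gamma_s-g\alpha_s$. Take $g$ slightly below $\gamma_t/\alpha_t$, so that $0<\eta_t<\eta_{t+1}$. For $n=1$ it is strictly best to give slot $t$ to queue 1.

Since $\eta_s\le\gamma_s\to0$, only finitely many $s$ have $\eta_s>\eta_t/2$. Let $n_0$ exceed their number. For $n=n_0$, any set of static slots that omits $t$ can be improved by at least $\eta_t/2$, by adding $t$ or exchanging another slot for it. Lemma 3 carries both strict comparisons over to small $p$.

b) Let four slots of weight one remain, numbered 1 to 4. Take $j=1$, $g=5/4$ and $n_0=2$. The savings from giving a set of slots to static packets are:

| Slots | $\{1\}$ | $\{2\}$ | $\{1,3\}$ | $\{2,3\}$ | $\{2,4\}$ |
|---|---|---|---|---|---|
| Saving | $4-2g=1.5$ | $3-g=1.75$ | $6-3g=2.25$ | $5-3g=1.25$ | $4-2g=1.5$ |

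Subsets of $\{3,4\}$ save at most $0.75$. So queue 1 must receive the first slot if $n=1$, and must not if $n=2$. Lemma 3 again applies.

c) Let queue 1 have cost $b^2$ and known backlog one. It receives two packets with probability $1/4$ and none otherwise. Let the static cost be $10/3$, let $n_0=2$, and let two decisions remain.

Since $E(d+a)^2=d^2+d+1$, reducing the leftover backlog from $x$ to $x-1$ saves $2x$ in one slot. We measure savings relative to sending nothing. Serving queue 1 first saves $3$ in the first slot and $4$ in the second. The best second decision adds $\frac34\cdot\frac{10}3+\frac14\cdot5$, for a total of $129/12$.

Serving a static packet first saves $\frac{20}3+4=128/12$ if $n=1$. If $n=2$, it saves $\frac{20}3+\frac34\cdot\frac{10}3+\frac14\cdot7=131/12$. ∎

## VI. A GUARANTEE FOR ARBITRARY DELAYS

Assume now that the queues start empty, that $\lambda_i>0$ and $\sum_i\lambda_i<1$, and that $a_i$ has finite variance $\sigma_i^2$. The delays $D_i$ are arbitrary. Let
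$$\bar J=\limsup_{T\to\infty}\frac1T\sum_{t\le T}E[\mathbf c\cdot\mathbf b_t],$$
and let $\bar J^*$ be its infimum over all allocation policies.

We use a classical formula. Let $L_t=[L_{t-1}+\xi_t]^+$ with $L_0=0$, where the $\xi_t\ge-1$ are i.i.d. integers with mean $-\epsilon<0$ and finite variance. Then
$$E\,L_t\ \uparrow\ \frac{\operatorname{Var}\xi-\epsilon(1-\epsilon)}{2\epsilon}. \tag{8}$$
Suppose $\xi=A-S$, where $A\ge0$ is integer valued with mean $\ell$, and $S$ is an independent Bernoulli variable. The numerator in (8) is then $\operatorname{Var}A+\ell(1-\ell-2\epsilon)$. Since $\operatorname{Var}A\ge\ell(1-\ell)$, we obtain
$$E\,L_t\le(\operatorname{Var}A)/\epsilon. \tag{9}$$

### A. Lower Bounds

Let $A_{i,k}$ be the sum of the first $k$ arrivals to queue $i$. Let $W$ be the minimum of $\sum_ic_i(m_i+\lambda_i)$ over $m_i,\mu_i\ge0$, subject to $\sum_i\mu_i\le1$ and
$$m_i\ge E\max\Big\{m_i+A_{i,D_i}-\mu_iD_i,\ \max_{0\le k<D_i}(A_{i,k}-\mu_ik)\Big\}, \tag{10}$$
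$$m_i\ge\lambda_i\sum_{k=1}^{D_i}(1-k\mu_i)^+. \tag{11}$$
This is a convex program. It is feasible at $\mu_i=\lambda_i$, $m_i=\lambda_iD_i$, and its minimum is attained. Note that (10) forces $\mu_i\ge\lambda_i$. With $\sigma^2(u)=\sum_{j:c_j>u}\sigma_j^2$, also put
$$J_0=\int_0^\infty\Big[\frac{\sigma^2(u)}{2(1-\lambda(u))}+\frac{\lambda(u)}2\Big]du.$$

*Lemma 4:* $\bar J^*\ge\max(W,J_0)$.

Appendix D gives the proof. The use of Jensen's inequality behind (10) follows Xin and Goldberg [20].

### B. The Credit Policy

Take a minimizer of the program. Put $\delta_i=\mu_i-\lambda_i$, $\omega_i=\delta_iD_i$ and $\bar m_i=m_i+\lambda_i$. Define
$$K_i=\begin{cases}0,&\omega_i\le\max(2\bar m_i,1/2),\\ \lceil\lambda_i+\omega_i/4\rceil,&\text{otherwise,}\end{cases}\qquad r_i=E\min(a_i,K_i)+\frac{\delta_i}2 .$$
Then $\sum_ir_i\le1$. In slot $t$ the server does the following.

1. It gives each queue $i$ a total of $(a_{i,t-D_i}-K_i)^+$ credits, where $a_{i,s}=0$ for $s\le0$.
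2. It holds an independent lottery with at most one winner. Queue $i$ wins one credit with probability $r_i$.
3. It serves a queue of highest cost among those holding a credit, and removes one of that queue's credits. If no queue holds a credit, the slot is assigned arbitrarily.

Mixing unrequested and requested slots in this way is the idea of combined free/demand assignment in satellite systems [21].

Let $\hat q_{i,t}$ be the backlog that queue $i$ would have after slot $t$ if each credit were used as a transmission opportunity as soon as it was issued.

*Lemma 5:* $\limsup_tE\,\hat q_{i,t}\le34\,\bar m_i$.

The proof is in Appendix E.

**Theorem 4:** *Under the assumptions of this section, the credit policy satisfies*
$$\bar J\le34W+4J_0\le38\,\bar J^*.$$

*Proof:* Let $n_{i,t}$ be the number of unspent credits of queue $i$ after slot $t$. Its backlog after slot $t$ is the maximum, over $s\le t$, of arrivals minus allocations in $(s,t]$. Those allocations number at least the credits issued in $(s,t]$ minus $n_{i,t}$. Hence $d_{i,t+1}\le\hat q_{i,t}+n_{i,t}$.

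Because service is by priority, $n_t(u)$ is dominated by a recursion of the type in (9). Here $A=\sum_{i:c_i>u}(a_i-K_i)^+$, and $S$ indicates that no queue of level $u$ wins the lottery. We have $\operatorname{Var}A\le\sigma^2(u)$. Since $\sum_i\delta_i\le1-\sum_i\lambda_i$, we also have
$$\epsilon=1-\lambda(u)-\delta(u)/2\ge(1-\lambda(u))/2.$$
Thus $E\,n_t(u)\le2\sigma^2(u)/(1-\lambda(u))$. Integrating over $u$ and using Lemma 5,
$$\bar J\le34W+\int_0^\infty\Big[\frac{2\sigma^2(u)}{1-\lambda(u)}+\lambda(u)\Big]du\le34W+4J_0 .$$
Lemma 4 completes the proof. ∎

## VII. DISCUSSION AND CONCLUSION

With linear costs and a one-step delay, the separation required in [1], [2] comes from the choice of index. Once an apparently empty queue is priced correctly, the index policy is optimal everywhere, including over a finite horizon. Allowing collisions changes the price of a speculative slot but not the form of the optimal policy.

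Several questions remain. We do not find the optimal policy for general convex costs, although Theorem 3 shows that it need not be an index policy. We do not treat frames of several slots. In the contention model, (4) leaves a one-slot maximization over fresh rules, and we give no efficient algorithm for it when the queues are asymmetric. Theorem 4 covers only centralized allocation, and its constant has not been optimized.

## APPENDIX - A

*Proof of Lemma 1:* For a sequence $\nu$, define $(\Psi\nu)_t=\max_{R\in\mathcal R}G_t(\mathbf 0,R)/\gamma_t$ if $\gamma_t>0$, and $(\Psi\nu)_t=\max_jc_j$ otherwise. The maximum exists: $\mathcal R$ is compact in the product topology, and $G_t$ is continuous in $R$ by dominated convergence. The map $\Psi$ is order preserving and takes values in $[0,\max_jc_j]$.

Suppose $\nu$ is nondecreasing. By regularity, $\gamma_{t+n}/\gamma_t$ is nonincreasing in $t$ for each $n$, while $\gamma_t>0$. The same is therefore true of
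$$\frac{\varphi_{t+1}(u,k)}{\gamma_t}=\sum_{n\ge1}P(\tau_u(k)=n-1)\,\frac{\gamma_{t+n}}{\gamma_t}\,\mathbf 1\{u>\nu_{t+n}\}.$$
By (2), $\Psi\nu$ is then nondecreasing in $t$.

Iterate $\Psi$ from the zero sequence. The iterates increase to a nondecreasing limit $\nu$. For each rule the gains increase to their value at $\nu$, by dominated convergence. Increasing limits commute with suprema, so $\nu=\Psi\nu$, which gives (4). For infinite-horizon geometric weights every iterate is constant.

Finally, $w_t(u)$ is nonincreasing in $t$. Also $\tau_u(k)$ is pathwise nondecreasing in $k$, because the walk falls by at most one per step. These two facts give (5). ∎

## APPENDIX - B

*Proof of Lemma 2:* Fix $t$ and $\mathbf d$, and put $\kappa=\max(c^*,\nu_t)$. Call queue $j$ *high* if $c_j>\kappa$, and *low* otherwise. Every queue with a known packet is low. Let $g(\mathbf a,C)\ge0$ denote the integral in (2), and define
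$$L(\mathbf a)=\gamma_t\kappa-\int_0^{c^*}\varphi_{t+1}(u,d(u)+a(u)-1)\,du.$$
By (3), $H_t(\mathbf d)=E\,L(\mathbf a)$. By (5), $\varphi_{t+1}(u,\cdot)=0$ for $u\le\nu_t$, and in particular for $c^*\le u<\kappa$. Using (5) again, we obtain three facts.

- **(F1)** If $C\le\kappa$, then $g(\mathbf a,C)\le L(\mathbf a)$, with equality when $C=\kappa$.
- **(F2)** If $C>\kappa$, then $g(\mathbf a,C)-L(\mathbf a)=\int_\kappa^C[\gamma_t-\varphi_{t+1}(u,a(u)-1)]\,du$. This does not involve the arrivals to low queues.
- **(F3)** $L$ is nondecreasing in every $a_j$.

*Step 1: the equality cases.* In case i), $C=c^*=\kappa$, and (F1) applies. In case ii), $\varphi_{t+1}(u,\cdot)=0$ for $u<c^*$, while $d(u)=0$ for $u\ge c^*$. Hence $G_t(\mathbf d,R_t^*)=G_t(\mathbf 0,R_t^*)=\gamma_t\nu_t=H_t(\mathbf d)$.

*Step 2: rules in $\mathcal R$.* By (5) and (3),
$$\begin{aligned}G_t(\mathbf d,R)-G_t(\mathbf 0,R)&=E\int_0^{\min(C,c^*)}\big[\varphi_{t+1}(u,a(u)-1)-\varphi_{t+1}(u,d(u)+a(u)-1)\big]du\\&\le E\int_0^{c^*}\big[w_t(u)-\varphi_{t+1}(u,d(u)+a(u)-1)\big]du\\&=H_t(\mathbf d)-\gamma_t\nu_t .\end{aligned}$$
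Since $G_t(\mathbf 0,R)\le\gamma_t\nu_t$, the bound follows.

*Step 3: all other rules.* Suppose $0\in R_j$. Then $d_j>0$, so $j$ is low. We show that either the bound holds, or $0$ can be deleted from $R_j$ without lowering the gain.

Let $C'$ be the value that $C$ would take if all low queues were silent. It depends only on the arrivals to high queues, and it is either zero or larger than $\kappa$. Put $X=g(\mathbf a,C')-L(\mathbf a)$. By (F2) and (F3), $X$ is nonincreasing in $a_j$. If all low queues are silent, then $g(\mathbf a,C)-L(\mathbf a)=X$. Otherwise $C\le\kappa$, and this difference is nonpositive by (F1).

Let $B$ be the event that all low queues other than $j$ are silent. Let $\ell(k)$ be the expectation of $X\mathbf 1_B$ with $a_j$ fixed at $k$. By independence of the queues, $\ell$ is nonincreasing and
$$G_t(\mathbf d,R)-H_t(\mathbf d)\le\sum_{k\notin R_j}p_j(k)\,\ell(k).$$
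If $\ell(0)\le0$, the right side is nonpositive and we are done.

If $\ell(0)>0$, delete $0$ from $R_j$. This changes the outcome only when $a_j=0$. On $\{a_j=0\}\setminus B$ the old outcome was a collision, so $g$ was zero and cannot decrease. On $\{a_j=0\}\cap B$ the difference $g-L$ was nonpositive. It now equals $X$, whose expectation over that event is $p_j(0)\ell(0)\ge0$. So the gain does not decrease.

After at most $N$ deletions, either the bound has been established or the rule lies in $\mathcal R$. In the latter case Step 2 applies. ∎

## APPENDIX - C

*Proof of Lemma 3:* The arrivals to queue 1 in the last $\min(D,k_s)$ slots are all present after slot $s$. Its arrivals in the last $D$ slots are independent of all allocations through slot $s$. Its expected backlog is therefore at least $p\,E\min(D,k_s)$. So every policy costs at least the deterministic optimum with the same first action.

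Conversely, in the deterministic problem it suffices to consider plans that deny queue 1 at most $n$ slots. Follow such a plan, but switch permanently to queue 1 as soon as an arrival there is reported. Let $t'$ be the plan's last denied slot. The backlog of queue 1 cannot grow after $t'$, so it is bounded.

Now count the arrivals from the time queue 1 was left empty through slot $t'$. Two or more have probability $O(p^2)$ and contribute $O(p)$ to the cost. A single arrival waits until the next planned slot or for $D$ slots, whichever is less. Its expected cost thus converges to the deterministic charge. The plan is abandoned before completion with probability $O(p)$, so the static cost also converges. ∎

## APPENDIX - D

*Proof of Lemma 4:* Under any policy, $d_{t+1}(u)$ dominates the recursion in (8) with $\xi_t=a_t(u)-1$. Adding $\lambda(u)$ to (8) and integrating over $u$ gives $\bar J\ge J_0$.

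Now let $\bar J<\infty$. Fix a queue and drop its subscript. Write $q_t=d_{t+1}$, and let $x_t$ indicate that the queue receives slot $t$. Since $q_t$ falls by at most one per slot, $Eq_T\ge\eta T$ with $\eta\le1$ implies $\sum_{t\le2T}Eq_t\ge\eta^2T^2/2$. Hence $Eq_T=o(T)$.

Choose a sequence of horizons along which, for every queue, the time averages of $Eq_t$ and $Ex_t$ converge. Call the limits $m$ and $\mu$. Then $\sum_i\mu_i\le1$ and $\sum_ic_i(m_i+\lambda_i)\le\bar J$. For $t\ge D$,
$$q_t=\max\Big\{q_{t-D}+\sum_{s=t-D+1}^t(a_s-x_s),\ \max_{0\le k<D}\sum_{s=t-k+1}^t(a_s-x_s)\Big\}.$$
Packets that arrived since the last allocation are still present, so also
$$q_t\ge\sum_{k=1}^Da_{t-k+1}\Big(1-\sum_{s=t-k+1}^tx_s\Big)^+ .$$
Both right sides are convex in $(q_{t-D},x_{t-D+1},\dots,x_t)$. This vector is independent of $(a_{t-D+1},\dots,a_t)$. Apply Jensen's inequality to the vector and to the time average, and pass to the limit. The shift by $D$ does not affect the limit because $Eq_T=o(T)$. We obtain (10) and (11), so $W\le\bar J$. ∎

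## APPENDIX - E

*Proof of Lemma 5:* Drop the subscript $i$, and let $\zeta=\max_{0\le k\le D}(\lambda k-A_k)$. We use three consequences of the constraints:
$$E\max_{0\le k\le D}(A_k-\mu k)\le m,\qquad E(\zeta-m)^+\le\omega,\qquad \bar m\ge\tfrac\lambda2\min(D,1/\mu). \tag{E-1}$$
The first is immediate from (10). For the second, subtract $E(m+A_D-\mu D)=m-\omega$ from (10), reverse time, and use $\mu\ge\lambda$. For the third, (11) gives $\bar m\ge\lambda\int_0^D(1-s\mu)^+ds$.

Let $L_t$ be the recursion in (9) with $A=\min(a,K)$ and with the queue's lottery wins as $S$. In any interval ending at $t$, the excesses $(a_s-K)^+$ are matched by credits, except those of the last $D$ slots. Hence
$$\hat q_t\le L_t+\sum_{s=t-D+1}^t(a_s-K)^+. \tag{E-2}$$
In particular, $E\hat q_t\le\lambda D$ when $K=0$.

*Case 1: $K=0$, and either $\delta=0$ or $\bar m<1/4$.* If $\delta=0$, then $\zeta\le m$ almost surely. Since $p(0)>0$, this gives $\lambda D\le m$.

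If $\bar m<1/4$, then $\omega\le1/2$. By (E-1), either $\lambda D\le2\bar m$ or $\lambda\le2\bar m(\lambda+\delta)$. The latter gives $\lambda\le4\bar m\delta$, so again $\lambda D\le4\bar m\omega\le2\bar m$.

*Case 2: $K=0$, $\delta>0$ and $\bar m\ge1/4$.* Here $\omega\le2\bar m$. Put $U=(\zeta-\bar m)^+$, so that $EU\le\omega$. The walk $\lambda k-A_k$ rises by at most $\lambda$ per step. Restarting it at its first passage above $y\ge0$ gives
$$E(U-y)^+\le P(\zeta>y)\,E(\zeta-m)^+ .$$
Integrating over $y$, we get $EU^2\le2\omega E\zeta\le2\omega(m+\omega)$.

Let $\Delta_s=\lambda D-\sum_{r=s-D+1}^sa_r$. Let $F_n$ count the lottery wins in the last $n$ slots through $t$. Then
$$\hat q_t=\max_{0\le s\le t}(\Delta_s-F_{t-s})-\Delta_t ,$$
and $E\Delta_t=0$ for $t\ge D$. We bound the expected excess of the maximum over $2\bar m+1$. The terms with $s<D$ contribute at most $E(\lambda D-F_{t-D})^+$, which tends to zero.

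Group the other terms into blocks $lD\le t-s<(l+1)D$, for $l\ge0$. Within block $l$, split each window after slot $t-(l+1)D$. This bounds every $\Delta_s$ in the block by the same sum of two independent copies of $\zeta$. Also $F_{t-s}\ge F_{lD}$. So block $l$ contributes at most $Eh(F_{lD})$, where
$$h(j)=E(U+U'-1-j)^+$$
and $U'$ is an independent copy of $U$.

The function $h$ is nonincreasing, and $F_n$ spends an expected $2/\delta$ steps at each value. Therefore
$$\sum_{l\ge0}Eh(F_{lD})\le h(0)+\frac1D\sum_{n\ge0}Eh(F_n)=h(0)+\frac2\omega\sum_{j\ge0}h(j).$$
Now $h(0)\le2\omega$ and $\sum_jh(j)\le\frac12E(U+U')^2\le2m\omega+3\omega^2$. We conclude that
$$\limsup_tE\hat q_t\le6\bar m+1+8\omega\le26\bar m .$$

*Case 3: $K>0$.* Here $\omega>2\bar m$ and $\omega>1/2$. Put $\theta=K-\lambda\in[\omega/4,9\omega/4]$ and $B=\theta+2\omega$. For $v>0$ define the convex function
$$\psi_v(y)=\tfrac12y^2-\tfrac12\big((y-v)^+\big)^2 .$$
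For $y\ge0$ we have
$$E\psi_B(y+a-\mu)\ge\psi_B(y)-\delta y+\tfrac12\delta^2+\mathbf 1\{y\le2\omega\}\,E\psi_\theta(a-\lambda). \tag{E-3}$$
To see this, first note that $\psi_B(y-\delta)\ge\psi_B(y)-\delta y+\delta^2/2$. Jensen's inequality then covers $y>2\omega$. For $y\le2\omega$, put $y'=y-\delta$ and $e=a-\lambda$, and use $\psi_B(y'+e)\ge\psi_B(y')+y'e+\psi_\theta(e)$.

Let $M_0=0$ and $M_k=[M_{k-1}+a_k-\mu]^+=M_{k-1}+a_k-\mu+I_k$, where $0\le I_k\le\mu$. By (E-1), $EM_k\le m$ for $k\le D$. Hence $P(M_k\le2\omega)\ge3/4$ and $\sum_{k\le D}EI_k\le m+\omega$. Also
$$\psi_B(M_k)=\psi_B(M_{k-1}+a_k-\mu)-I_k^2/2 .$$
Sum (E-3) over $k\le D$ and use $\psi_B(M_D)\le BM_D$:
$$Bm\ge-\omega m+\tfrac12\delta\omega+\tfrac34D\,E\psi_\theta(a-\lambda)-\tfrac12\mu(m+\omega).$$
Since $B\le17\omega/4$ and $\mu=\lambda+\delta\le1<2\omega$, this gives $E\psi_\theta(a-\lambda)\le\frac{25}3\delta\bar m$. On the other hand,
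$$E\psi_\theta(a-\lambda)\ge\tfrac12\operatorname{Var}\min(a,K)+\tfrac\omega4E(a-K)^+ .$$
By (E-2) and (9) with $\epsilon=\delta/2$,
$$E\hat q_t\le\frac2\delta\operatorname{Var}\min(a,K)+D\,E(a-K)^+\le\frac4\delta E\psi_\theta(a-\lambda)\le\frac{100}3\bar m .\qquad∎$$
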